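# Derivative-Free Minimization in One Dimension: Almost Sure Convergence, Exact Rates, and Escape Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative-free algorithm of A. A. Gomes and D. A. Gomes, which moves a Gaussian along the gradient flow of a least squares quadratic model. Its convergence was known only with high probability, and only from initial data close to a minimizer. For a broad class of non-convex functions, we prove almost sure convergence to a local minimizer from every initial condition, and we find the exact geometric asymptotics. Three sample points per iteration suffice, and any finite number of earlier evaluations may be stored for reuse. With unlimited storage, the same conclusion holds for uniformly convex functions. Moreover, a run that starts in the basin of a non-degenerate minimizer with standard deviation $\sigma_0$ misses that minimizer with probability at most $Ce^{-c/\sigma_0^2}$. This order is optimal.

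## 1. Introduction

When a function is expensive to evaluate and its derivatives are unavailable, it is natural to minimize it by fitting simple models to a few random samples. The algorithm in [GG] does this in one dimension and recycles earlier evaluations. In practice, it is started from a wide Gaussian with an arbitrary mean. Its convergence theorem, however, applies only to a narrow Gaussian that already sits at a minimizer. The question of global convergence is raised in [GG, Section 8].

The main contribution of this paper is a convergence theorem without restrictions on the initial condition. We also strengthen the local theorem and determine the order of the probability of leaving a minimizer.

### 1.1. Relaxation and gradient flows

Let $\Gamma_{\mu,\sigma}$ be the Gaussian density with mean $\mu$ and standard deviation $\sigma$. To minimize $f:\mathbb R\to\mathbb R$, the algorithm approximates the gradient flow of $F(\mu,\sigma)=\int f\,\Gamma_{\mu,\sigma}\,dx$. For a quadratic $q$ in place of $f$, with $g=q'(\mu(0))$ and $\kappa=q''$, this flow is

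$$\mu(t)=\mu(0)-g\,h(t),\qquad \sigma(t)=\sigma(0)\big(1-\kappa h(t)\big),\qquad h(t)=\int_0^te^{-\kappa s}ds. \tag{1.1}$$

Each iteration fits $q$ to $n$ sample points and follows (1.1). Two parameters, $\upsilon_1$ and $\upsilon_2$, limit the changes in $\mu$ and $\sigma$.

The main theorem of [GG], Theorem 5.1, is the following. Let $f\in C^2$ be coercive, with derivatives of polynomial growth, and let $|f(x)-cx^2|\le C|x|^3$ for some $c>0$. Fix $K>0$, $n\ge9$, and $\frac23\le s<\frac{n-2}9$. If $|\mu_0|\le K\sigma_0/2$ and $\sigma_0\le\delta$, with $\delta$ small, then, with probability at least $1-C\delta^s$,

$$|\mu_j|\le K\sigma_j,\qquad \sigma_j\le\delta\max\Big\{1-\frac{\upsilon_1}{4K},\,1-\upsilon_2\Big\}^j\qquad\text{for all } j. \tag{1.2}$$

### 1.2. Main results

Our results hold for all sample sizes $n\ge3$, which may be chosen adaptively. They are stated precisely in Section 4.

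- **Global convergence (Theorem 4.1).** From every $(\mu_0,\sigma_0)$, the iterates converge almost surely to a local minimizer. This covers all coercive polynomials with non-degenerate critical points and oscillatory functions such as $x^2-\cos10x$. For $f\in C^3$, we find the exact asymptotics of $\mu_j$ and $\sigma_j$.
- **Escape probability (Theorem 4.2).** If $\mu_0$ lies in a compact part of the basin of a non-degenerate minimizer, convergence to that minimizer fails with probability at most $Ce^{-c/\sigma_0^2}$. No relation between $\mu_0$ and $\sigma_0$ is needed, and only measurability is required outside the basin. For multimodal functions, we prove a lower bound of the same form.
- **Uniform bounds (Theorem 4.3).** Under the hypotheses of [GG], (1.2) holds for $n\ge3$, with $K$ in place of $4K$, and for every $s<\frac{n-1}2$. Thus, our results contain the theorem above.

There is one restriction. For non-convex $f$, Theorem 4.1 assumes that the number $M$ of stored evaluations is finite, although arbitrary. The algorithm in [GG] has $M=\infty$, and its variant without rejection sampling has $M=0$. By default, it stops after 1000 evaluations, and until then a cap $M\ge1000$ has no effect. All our other convergence statements allow $M=\infty$.

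### 1.3. Prior work

The closest result is the theorem just quoted. We refer to the arXiv version of [GG]; the abstract of the journal version also describes the convergence result as one for locally convex functions. The proof in [GG] bounds negative moments of a Gram determinant, which forces $n\ge9$. It also treats the sample, given the current state, as a set of independent Gaussian points. This is not automatic under reuse, because the state is computed from the stored points. We use neither ingredient. Reuse by rejection sampling appeared earlier, as importance mixing, in [SWSS].

For evolution strategies, global linear convergence is known on scaling-invariant functions [TAH] and on strongly convex functions [MFSA]. For the $(1+1)$ strategy on non-convex functions, Glasmachers [Gl] obtains a stationary accumulation point, and He [He] obtains gradients that vanish along a subsequence. Gissler [Gi] proves local linear convergence of a non-elitist strategy near a non-degenerate minimum, with a failure probability bounded by a power of $\sigma_0$. These works concern other algorithms and allow any dimension. Our results are one-dimensional, but they give convergence of the whole sequence for multimodal functions from arbitrary data, although the algorithm never tests for descent.

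Several of our tools are classical. The sign-change argument in Lemma 2.3 comes from approximation theory. Passing from a uniformly positive chance of success to almost sure convergence is standard in random search [SW]. Proposition 4.8 is a drift argument in the spirit of [MT].

### 1.4. Algorithm outline

Fix $\upsilon_1,\gamma_1,\gamma_2>0$, $0<\upsilon_2<1$, $m\ge0$, $0\le p<1$, integers $3\le n_{\min}\le n_{\max}$, and $M\in\{0,1,\dots,\infty\}$. Let $\mathcal F_j$ be the history before iteration $j$. The sample size $n_j\in[n_{\min},n_{\max}]$ is any $\mathcal F_j$-measurable integer.

We number the evaluated points in order of creation and write $x_k=\mu^{(k)}+\sigma^{(k)}\xi_k$. Here, $(\mu^{(k)},\sigma^{(k)})$ is the state at creation, and $\xi_k$ is a standard Gaussian independent of all that precedes it. The list $\Lambda_j$ stores the last $M$ points created before iteration $j$. Iteration $j$ has four steps.

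1. Accept each $x_k\in\Lambda_j$ with $\sigma^{(k)}>\sigma_j$, independently, with probability $p\,\pi_{jk}$, where
$$\pi_{jk}=\frac{\Gamma_{\mu_j,\sigma_j}(x_k)}{\Gamma_{\mu^{(k)},\sigma^{(k)}}(x_k)}\,\frac{\sigma_j}{\sigma^{(k)}}\exp\Big(-\frac{(\mu_j-\mu^{(k)})^2}{2((\sigma^{(k)})^2-\sigma_j^2)}\Big)\le1 .$$
Form a sample $X_j$ of $n_j$ points by discarding accepted points at random or by adding new points drawn from $\Gamma_{\mu_j,\sigma_j}$.

2. Let $q_j$ be the least squares quadratic fit of $f$ on $X_j$. Set $g_j=q_j'(\mu_j)$ and $\kappa_j=q_j''$.

3. Let $\langle\cdot\rangle$ be the average over $X_j$, $e=f-q_j$, and $\hat R_j=\langle e^2\rangle^{1/2}$. With $H_1=(x-\mu_j)/\sigma_j$ and $H_2=H_1^2-1$, set
$$\hat\epsilon_i=\frac1{\sigma_j}\Big(Q_i\hat R_j+\frac m{\sqrt{n_j}}\langle e^2H_i^2\rangle^{1/2}\Big),\qquad \mathcal E_j=\max_{i=1,2}\frac{\hat\epsilon_i}{\gamma_i\sigma_j},$$
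where $Q_1=(2\gamma_1^2+6\gamma_2^2)^{1/2}$ and $Q_2=(6\gamma_1^2+26\gamma_2^2)^{1/2}$.

4. Follow (1.1) for as long as $|\mu(t)-\mu_j|\le\upsilon_1\sigma_j$, $|\sigma(t)-\sigma_j|\le\upsilon_2\sigma_j$, and $\mathcal E_jh(t)\le1$.

These are the rules of [GG, Sections 3 and 4]. Because $h(t)$ is increasing, the last step amounts to

$$\mu_{j+1}=\mu_j-h_jg_j,\qquad \sigma_{j+1}=(1-h_j\kappa_j)\sigma_j,\qquad \frac1{h_j}=\max\Big\{\frac{|g_j|}{\upsilon_1\sigma_j},\frac{|\kappa_j|}{\upsilon_2},\mathcal E_j\Big\}. \tag{1.3}$$

If the maximum vanishes, the state does not move. As in the convergence analysis of [GG], we omit stopping rules, restarts, sparse sampling, and the safeguards of [GG, Sections 6.1 and 6.2].

A *configuration* is a state together with a list. Conditionally on $\mathcal F_j$, the algorithm is a run from its current configuration. Unless stated otherwise, the initial list is empty. Constants $C,c>0$ may change from line to line. They may depend on $f$, the parameters, and quantities fixed in a statement, but not on $j$, the configuration, or the rule for $n_j$.

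## 2. Sampling and approximation

In this section, we bound how widely and how tightly a sample can be spread despite the reuse of points. We then record two deterministic properties of least squares fits.

### 2.1. Rejection sampling

Let $D_j$ be the diameter of $X_j$, and let

$$r_j=\max\Big\{1,\max_{x\in X_j}\frac{|x-\mu_j|}{\sigma_j}\Big\}.$$

We call $X_j$ *fresh* if no stored point is accepted. This has conditional probability at least $(1-p)^{|\Lambda_j|}$, and a fresh sample consists of independent Gaussian points. Every $x_k\in X_j$ satisfies $\sigma^{(k)}\ge\sigma_j$. Moreover, the formula for $\pi_{jk}$ gives

$$\pi_{jk}\le\exp\Big(\frac{\xi_k^2}2-\frac{(x_k-\mu_j)^2}{2\sigma_j^2}\Big). \tag{2.1}$$

**Lemma 2.1.** Let $M\le\infty$.

(a) Let $A\ge1$ and $\ell_j=A+4\sqrt{\log(j+1)}$. If the initial list has $N$ points, all with $|\xi_k|\le A/2$, then
$$P(r_j>\ell_j\text{ for some }j)\le4(n_{\max}+N)e^{-A^2/4}.$$

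(b) If the initial list is empty, $3\le\nu\le n_{\min}$, and $t>0$, then
$$P(D_j\le t\sigma_j)\le\big(n_{\max}(j+1)\big)^\nu\,t^{\nu-1}.$$

*Proof.* At most $n_{\max}(j+1)$ points are created up to the end of iteration $j$. Each has $\xi_k^2>\ell_j^2/2$ with probability at most $2e^{-\ell_j^2/4}$. By (2.1), a stored point with $\xi_k^2\le\ell_j^2/2$ and $|x_k-\mu_j|>\ell_j\sigma_j$ is accepted with probability at most $e^{-\ell_j^2/4}$. Hence,
$$P(r_j>\ell_j)\le\big(3n_{\max}(j+1)+N\big)e^{-A^2/4}(j+1)^{-4}.$$
Summing over $j$ proves (a).

If $D_j\le t\sigma_j$, there are indices $k_1<\dots<k_\nu\le n_{\max}(j+1)$ with $|x_{k_i}-x_{k_1}|\le t\sigma^{(k_i)}$ for $i\ge2$. For fixed indices, each of these conditions confines $\xi_{k_i}$ to an interval of length $2t$ determined by the earlier history. Thus, each has conditional probability at most $t$. A union bound gives (b). ∎

For $t\ge2$, we say that $X_j$ is *$t$-regular* if $r_j\le t$ and its points are at mutual distance at least $\sigma_j/t$.

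**Lemma 2.2.** Let $M<\infty$. For each initial configuration, there is $C_0<\infty$ such that, for every $t\ge2$ and every bounded stopping time $\tau$,
$$\mathbb E\sum_{j<\tau}\sigma_j\mathbf 1_{\{X_j\text{ is not }t\text{-regular}\}}\le C_0+\frac Ct\,\mathbb E\sum_{j<\tau}\sigma_j .$$

*Proof.* Call $x_k$ *flawed* if it belongs to the initial list, if $\xi_k^2>t^2/2$, or if it lies within $\sigma^{(k)}/t$ of one of the preceding $M+n_{\max}$ points. A new point is flawed with conditional probability at most $C/t$.

Suppose that $X_j$ has no flawed point. Its indices differ by less than $M+n_{\max}$, so its points are $\sigma_j/t$-separated. Hence, it can be irregular only if an unflawed stored point with $|x_k-\mu_j|>t\sigma_j$ was accepted. By (2.1), this has conditional probability at most $Me^{-t^2/4}\le C/t$.

A flawed point $x_k$ accounts for at most $\sigma^{(k)}$ in each iteration that uses it, and it leaves the list after at most $M$ fresh samples. Thus, given the history through its creation, the expected number of iterations that use it is at most $1+M(1-p)^{-M}$. Summing over the initial points and the points created before $\tau$ gives the result. ∎

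### 2.2. Least squares approximation

**Lemma 2.3.** Let $X$ consist of $n\ge3$ distinct points, with convex hull $H$ and diameter $D$. Let $q$ be the least squares quadratic fit on $X$ of $\psi\in C(H)$.

(a) We have $q=\psi$ at three distinct points of $H$. Consequently, $q''\ge0$ if $\psi$ is convex. If $\psi\in C^2(H)$, there are $y,y'\in H$ with $q'(y)=\psi'(y)$ and $q''=\psi''(y')$.

(b) If $\psi$ is $L$-Lipschitz on $H$, then $|q''|\le2\sqrt{2n}\,L/D$.

*Proof.* Suppose that $\psi-q$ has at most two zeros in $H$. Then some polynomial $P$ of degree at most two satisfies $P(\psi-q)\ge0$ on $H$, with equality only at those zeros. Since $n\ge3$, we get $\langle P(\psi-q)\rangle>0$, contrary to the normal equations. The rest of (a) follows from convexity and Rolle's theorem.

For (b), let $P$ be the monic quadratic orthogonal on $X$ to all affine functions. By the same sign argument, it has two roots $y_1<y_2$ in $H$. From $\langle P\rangle=0$, we obtain
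$$\frac{(y_2-y_1)^2}4=\Big\langle\Big(x-\frac{y_1+y_2}2\Big)^2\Big\rangle\ge\frac{D^2}{2n}.$$
Write $\psi=\psi_1+\chi P$, where $\psi_1$ is the affine interpolant of $\psi$ at $y_1,y_2$. Away from these points, $\chi$ is a second divided difference, so $|\chi|\le2L/(y_2-y_1)$. Finally, $q''=2\langle\psi P\rangle/\langle P^2\rangle=2\langle\chi P^2\rangle/\langle P^2\rangle$. ∎

## 3. Error estimates

We now state our assumptions and estimate a single iteration, first where $f$ is smooth, then near a minimizer, and finally far from the origin. We drop the index $j$ and write $(\mu_+,\sigma_+)$ for the next state.

### 3.1. Assumptions

The objective function is always Borel measurable. The first two assumptions concern a given point $\bar x$.

**Assumption 1.** There is an open interval $B\ni\bar x$ such that $f\in C^2(B)$, $f''(\bar x)=\lambda>0$, and $(x-\bar x)f'(x)>0$ for $x\in B\setminus\{\bar x\}$.

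**Assumption 2.** For some $0<\alpha\le1$, we have $|f'(x)-\lambda(x-\bar x)|\le C|x-\bar x|^{1+\alpha}$ near $\bar x$.

Assumption 2 holds with $\alpha=1$ if $f\in C^3$. The hypotheses of [GG] imply Assumption 1 on a small interval and Assumption 2 with $\alpha=\frac12$. Indeed, for $\psi=f-cx^2$ and $t=|x|^{3/2}$, Taylor's formula gives, near $0$,
$$|\psi'(x)|\le\frac{|\psi(x+t)|+|\psi(x)|}t+Ct\le C|x|^{3/2}.$$

**Assumption 3.** We have $f\in C^2(\mathbb R)$, and $f''\ne0$ at every critical point. Moreover, there are $d\ge0$ and a convex $\phi\in C^1(\mathbb R)$ such that, as $|x|\to\infty$,
$$C^{-1}|x|^d\le\operatorname{sgn}(x)f'(x)\le C|x|^d,\qquad f'(x)-\phi'(x)=o(|x|^d).$$

The conditions at infinity hold for coercive polynomials. They also hold for $f_c+f_p$ whenever $1/C\le f_c''\le C$ and $f_p$ is Lipschitz. Under Assumption 3, there are finitely many critical points. Every point other than a local maximizer lies in an interval $B$ on which Assumption 1 holds for some local minimizer.

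### 3.2. Local estimates

The definition of $\mathcal E$ gives

$$\frac{\hat R}{C\sigma^2}\le\mathcal E\le\frac{Cr^2\hat R}{\sigma^2}. \tag{3.1}$$

Set $z=\mu/\sigma$ and $u=h\kappa$, so that $|u|\le\upsilon_2$. If $\kappa\ne0$, let $w=\mu-g/\kappa$ be the vertex of $q$. Then (1.3) becomes $\mu_+=(1-u)\mu+uw$ and $\sigma_+=(1-u)\sigma$, and

$$z_+=z+\frac u{1-u}\frac w\sigma,\qquad |u|=\min\Big\{\upsilon_2,\frac{\upsilon_1}{|z-w/\sigma|},\frac{|\kappa|}{\mathcal E}\Big\}, \tag{3.2}$$

where a quotient with zero denominator is $+\infty$.

**Lemma 3.1.** If $f$ is $C^2$ with $|f''|\le L$ on $[\mu-r\sigma,\mu+r\sigma]$, then
$$|\kappa|\le L,\qquad|g-f'(\mu)|\le2Lr\sigma,\qquad\mathcal E\le CLr^4,\qquad\frac1h\le C\Big(\frac{|f'(\mu)|}\sigma+Lr^4\Big),$$
where $C$ depends only on the parameters.

*Proof.* By Lemma 2.3(a), $\kappa=f''(y')$ and $g=f'(y)+\kappa(\mu-y)$. Comparing $q$ with the tangent line of $f$ at $\mu$ gives $\hat R\le Lr^2\sigma^2/2$. Now use (3.1) and (1.3). ∎

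When working with Assumption 1, we normalize $\bar x=0$ and $f(0)=0$. We fix $b>0$ such that $[-2b,2b]\subset B$ and $|f''-\lambda|\le\lambda/9$ on $[-2b,2b]$.

**Lemma 3.2.** Suppose that Assumption 1 holds.

(a) If $X\subset[-\eta,\eta]$ with $\eta\le2b$, then $\kappa\ge\frac89\lambda$, $\hat R\le C\eta^2$, and $|w|\le\eta/4$. Moreover, $|w|=o(\eta)$ as $\eta\to0$, uniformly in $X$.

(b) If Assumption 2 also holds, $Z\ge|z|+r$, and $Z\sigma\le2b$, then
$$\varepsilon:=|\kappa-\lambda|+\frac{|w|}\sigma+\mathcal E\le CZ^6\,\frac{\sigma^{1+\alpha}}D.$$

*Proof.* By Lemma 2.3(a), $\kappa=f''(y')$ and $\kappa w=\kappa y-f'(y)$, with $|y|,|y'|\le\eta$. By the mean value theorem, $|\kappa w|$ is at most $\eta$ times the oscillation of $f''$ on $[-\eta,\eta]$. This oscillation is at most $2\lambda/9$ and vanishes with $\eta$. Comparing $q$ with $0$ bounds $\hat R$. This proves (a).

For (b), set $\psi=f-\lambda x^2/2$. On $[-Z\sigma,Z\sigma]\supset X$, we have $|\psi'|\le CZ^2\sigma^{1+\alpha}$ and $|\psi|\le CZ^3\sigma^{2+\alpha}$. Lemma 2.3(b) gives $|\kappa-\lambda|\le CZ^2\sigma^{1+\alpha}/D$. Next, $\kappa w=(\kappa-\lambda)y-\psi'(y)$. Finally, $\hat R\le\max_X|\psi|$, so $\mathcal E\le CZ^5\sigma^\alpha$. We conclude using $D\le2Z\sigma$. ∎

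### 3.3. Estimates at infinity

Far from the origin, $\sigma$ rarely grows appreciably, and $|\mu|$ decreases on average up to terms controlled by the change in $\sigma$. We write $\mathbb E_j$ and $P_j$ for conditioning on $\mathcal F_j$, and $C_t$ for constants that may depend on $t$.

**Lemma 3.3.** Suppose that Assumption 3 holds and $M<\infty$. There is $c>0$ with the following property. For all $t\ge\max\{2,\upsilon_1\}$ and $\epsilon>0$, there is $R$ such that, whenever $|\mu|+\sigma\ge R$:

(a) if $X$ is $t$-regular, then $\sigma_+\le(1+\epsilon)\sigma$;

(b) $\mathbb E_j|\mu_+|-|\mu|\le-c\sigma+C_t\,\mathbb E_j|\sigma_+-\sigma|+\upsilon_1\sigma P_j(r>t)$.

*Proof.* Let $V=|\mu|+\sigma$ and $G=V^d$. All limits are for $V\to\infty$ with $t$ fixed.

(a) Set $\psi=f-\phi$ and $I=[\mu-t\sigma,\mu+t\sigma]\subset[-tV,tV]$. Given $\eta>0$, we have $|\psi'|\le\eta|x|^d$ outside a compact set. If $I$ meets that set, then $\sigma\to\infty$. Therefore, $\int_I|\psi'|=o(\sigma G)$.

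For $t$-regular samples, the nodes $(x-\mu)/\sigma$ range over a compact set of tuples with distinct entries. Hence, the fit of $\psi$ has second derivative $o(G/\sigma)$. The fit of $\phi$ is convex by Lemma 2.3(a). Thus, $\kappa\ge-o(G/\sigma)$.

It remains to show that $h\le C_t\sigma/G$. Two sample points lie on the same side of the origin, say $0\le x<x'$. They satisfy $x'-x\ge\sigma/t$ and $x'\ge\max\{\sigma/t,|\mu|-t\sigma\}\ge V/C_t$. For large $x'$, Assumption 3 gives
$$f(x')-f(x)\ge\frac{(x'-x)(x')^d}C\ge\frac{\sigma G}{C_t}.$$
On the other hand, by (3.1) and (1.3),
$$f(x')-f(x)\le C_t\big(\sigma|g|+\sigma^2|\kappa|+\hat R\big)\le C_t\sigma^2/h .$$
This bounds $h$, and so $-h\kappa\le o(1)$.

(b) Suppose first that $|\mu|>2t\sigma$, say $\mu>0$. If $r\le t$, the sample lies in $[\mu/2,3\mu/2]$. There, $G/C\le f'\le CG$ with $C$ independent of $t$. By Lemma 2.3(a), $g\ge G/C-t\sigma|\kappa|$. Since $\mu_+\ge\mu-\upsilon_1\sigma>0$,
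$$|\mu_+|-|\mu|=-hg\le-hG/C+t|\sigma_+-\sigma| .$$
With conditional probability at least $1/C$, the sample is fresh, $r=1$, and $D\ge\sigma$. In that case, Lemma 2.3 gives $|\kappa|\le CG/\sigma$ and $|g|\le CG$. Comparing $q$ with a constant gives $\hat R\le CG\sigma$. Hence, $hG\ge\sigma/C$. Finally, $|\mu_+|-|\mu|\le\upsilon_1\sigma$ when $r>t$. These bounds prove (b) in this case, with $c$ independent of $t$.

Suppose now that $|\mu|\le2t\sigma$, so that $\sigma\to\infty$. Because $|\mu_+|-|\mu|\le\upsilon_1\sigma$, it suffices to prove $\mathbb E_j|\sigma_+-\sigma|\ge\sigma/C_t$.

Rescale the nodes by $\sigma$ and the values by $\sigma^{d+1}$. Consider samples with one node within $\eta$ of each of $\pm1$ and all other nodes within $\eta$ of $0$. The rescaled values lie in $[1/C,C]$ at the first two nodes and are $O(\eta+\sigma^{-1})$ at the others. In the limit $\eta\to0$, $\sigma\to\infty$, the fit interpolates the data at $-1,0,1$ and has second derivative at least $2/C$.

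The fit is continuous in the nodes and values as long as three nodes are distinct. Thus, for a small fixed $\eta$ and large $\sigma$, we have $\kappa\ge\sigma^{d-1}/C$ and $1/h\le C_t\sigma^{d-1}$. Hence, $u\ge1/C_t$. A fresh sample of this type has conditional probability at least $1/C_t$. ∎

## 4. Convergence

For a point $\bar x$, define the event
$$\mathcal C(\bar x)=\{\mu_j\to\bar x\ \text{ and }\ \sigma_j=O(j^{-1/4})\}.$$
It does not depend on finitely many initial iterations. The polynomial rate is only an intermediate step, which we later improve. Our main result is the following.

**Theorem 4.1.** Suppose that one of the following holds:

(i) $f$ satisfies Assumption 3, and $M<\infty$;

(ii) $f\in C^2(\mathbb R)$, $\inf f''>0$, $f''$ has polynomial growth, and $M\le\infty$.

Then, for every $\mu_0\in\mathbb R$ and $\sigma_0>0$, almost surely $\mathcal C(\bar x)$ occurs for some local minimizer $\bar x$ of $f$. If Assumption 2 holds at $\bar x$, then, almost surely on $\mathcal C(\bar x)$, there are random numbers $S>0$ and $z_\infty\in\mathbb R$ such that

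$$\frac{\sigma_j}{\Theta^j}\to S,\qquad\frac{\mu_j-\bar x}{\Theta^j}\to z_\infty S,\qquad\text{where }\ \Theta=1-\min\Big\{\upsilon_2,\frac{\upsilon_1}{|z_\infty|}\Big\}<1 . \tag{4.1}$$

The next two theorems identify the limit when $\sigma_0$ is small.

**Theorem 4.2.** Let $M\le\infty$ and suppose that Assumption 1 holds.

(a) For each compact $J\subset B$, there are $c,\delta>0$ such that, if $\mu_0\in J$ and $\sigma_0\le\delta$, then
$$P(\mathcal C(\bar x))\ge1-4n_{\max}e^{-c/\sigma_0^2}.$$
Under Assumption 2, (4.1) holds almost surely on $\mathcal C(\bar x)$.

(b) Suppose that Assumption 3 holds and that $\bar x'\ne\bar x$ is another local minimizer. For each $K>0$, there are $C,\delta>0$ such that, if $|\mu_0-\bar x|\le K\sigma_0$ and $\sigma_0\le\delta$, then
$$P(\mathcal C(\bar x'))\ge e^{-C/\sigma_0^2}.$$

**Theorem 4.3.** Let $M\le\infty$ and suppose that Assumptions 1 and 2 hold. Fix $K>0$ and $0<s<\alpha(n_{\min}-1)$, and set $\Theta_K=\max\{1-\upsilon_1/K,1-\upsilon_2\}$. If $\delta$ is small, $|\mu_0-\bar x|\le K\sigma_0/2$, and $\sigma_0\le\delta$, then, with probability at least $1-C\delta^s$,
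$$|\mu_j-\bar x|\le K\sigma_j,\qquad\sigma_j\le\delta\,\Theta_K^j\qquad\text{for all }j .$$

We prove these theorems in Sections 4.3–4.5, after establishing the necessary local and global estimates.

### 4.1. Local convergence estimates

Throughout this subsection, Assumption 1 holds with $\bar x=0$. The first proposition is deterministic. It allows the sample points to lie very far out in the Gaussian tails, at distance of order $1/\sigma_0$ standard deviations.

**Proposition 4.4.** For each compact $J\subset B$, there are $0<\delta\le a$ with the following property. Any run with $\mu_0\in J$, $\sigma_0\le\delta$, and
$$r_j\le\ell_j:=\frac a{\sigma_0}+4\sqrt{\log(j+1)}\qquad\text{for all }j$$
belongs to $\mathcal C(0)$.

*Proof.* We may assume that $J$ is an interval containing $[-2b,2b]$. Set $g_*=\frac12\min\{|f'(x)|:x\in J,\ |x|\ge b\}$. Choose $\rho\le b/(1+\upsilon_1)$ and $L$ such that the closed $\rho$-neighborhood of $J$ lies in $B$, $|f''|\le L$ there, and $2L\rho\le g_*$. The constants below do not depend on $a$ or $\delta$.

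Let $\tau$ be the first $j$ with $\ell_j\sigma_j>\rho$. If $j<\tau$ and $\mu_j\in J$, then $\sigma_j\le r_j\sigma_j\le\rho$, and Lemma 3.1 gives
$$h_j\ge\sigma_j^4/C. \tag{4.2}$$

Let $j_1$ be the minimum of $\tau$ and the first $j$ with $|\mu_j|\le b$. For $j<j_1$, Lemma 3.1 shows that $g_j$ has the sign of $\mu_j$ and that $|g_j|\ge g_*$. Since $h_j|g_j|\le\upsilon_1\rho\le b$, we get $|\mu_{j+1}|=|\mu_j|-h_j|g_j|$. Thus, $\mu_j$ remains in $J$, and $\sum_{j<j_1}h_j\le C$. Because $|\log(1-h_j\kappa_j)|\le Lh_j/(1-\upsilon_2)$, we have $\sigma_0/C\le\sigma_j\le C\sigma_0$ for $j\le j_1$. By (4.2), $j_1\le C\sigma_0^{-4}$.

If $j<\tau$ and $|\mu_j|\le b$, Lemma 3.2(a) gives $u_j>0$ and $|w_j|\le b/2$. Hence, $|\mu_{j+1}|\le b$ and, by (4.2),
$$\sigma_{j+1}^{-4}\ge(1+4u_j)\sigma_j^{-4}\ge\sigma_j^{-4}+1/C .$$

Combining the two stages, we obtain $\sigma_j\le C(\sigma_0^{-4}+j)^{-1/4}$ for all finite $j\le\tau$. Accordingly,
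$$\ell_j\sigma_j\le Ca+C\sqrt{\log(j+1)}\,(\delta^{-4}+j)^{-1/4}<\rho$$
if $a$ and $\delta$ are small. Therefore, $\tau=\infty$, $\sigma_j=O(j^{-1/4})$, and $\ell_j\sigma_j\to0$. Since $\sigma_j\to0$, we have $\sum_{j\ge j_1}u_j=\infty$. Finally, for $j\ge j_1$, Lemma 3.2(a) gives
$$|\mu_{j+1}|\le\big(1-\tfrac34u_j\big)|\mu_j|+\tfrac14u_j\,\ell_j\sigma_j ,$$
and so $\mu_j\to0$. ∎

Combining this proposition with Lemma 2.1(a), we obtain the following.

**Corollary 4.5.** Let $J$, $a$, and $\delta$ be as above. Suppose that $\mu_0\in J$, $\sigma_0\le\delta$, and the initial list has $N$ points, all with $|\xi_k|\le a/(2\sigma_0)$. Then
$$P(\mathcal C(0))\ge1-4(n_{\max}+N)e^{-a^2/(4\sigma_0^2)}.$$

Next, we improve the polynomial rate to a geometric one.

**Proposition 4.6.** Under Assumption 2, (4.1) holds almost surely on $\mathcal C(0)$.

*Proof.* By Lemma 2.1(a), almost surely there is $A$ such that $r_j\le\ell_j=A+4\sqrt{\log(j+1)}$ for all $j$. By Lemma 2.1(b) with $\nu=3$ and the Borel–Cantelli lemma, almost surely $D_j>\sigma_j(j+1)^{-3}$ for large $j$. Fix a run in $\mathcal C(0)$ with these properties, and let $j$ be large.

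Set $Z_j=|z_j|+\ell_j$. Then $Z_j\sigma_j\to0$, so Lemma 3.2(a) gives $u_j>0$ and $|w_j|/\sigma_j=o(Z_j)$. As $\ell_j$ is increasing, (3.2) yields
$$\frac{Z_{j+1}}{\ell_{j+1}}\le\big(1+o(u_j)\big)\frac{Z_j}{\ell_j}.$$
We have $u_j\le\log(\sigma_j/\sigma_{j+1})$ and $\ell_j^2=O(\log(1/\sigma_j))$. It follows that $Z_j=O(\sigma_j^{-\epsilon})$ for every $\epsilon>0$.

Lemma 3.1 gives $1/h_j\le CZ_j^4$. Hence, for every $\epsilon>0$, eventually $u_j\ge\sigma_j^\epsilon$, and then
$$\sigma_{j+1}^{-\epsilon}\ge(1+\epsilon u_j)\sigma_j^{-\epsilon}\ge\sigma_j^{-\epsilon}+\epsilon .$$
Thus, $j=O(\sigma_j^{-\epsilon})$ for every $\epsilon>0$.

Now Lemma 3.2(b) gives $\varepsilon_j=O(\sigma_j^{\alpha/2})$, which is summable. By (3.2), $z_j$ converges to some $z_\infty$ and, for large $j$,
$$u_j=\min\Big\{\upsilon_2,\frac{\upsilon_1}{|z_j-w_j/\sigma_j|}\Big\}\to1-\Theta>0 .$$
Therefore, $\sigma_j$ decays geometrically, and so do $\varepsilon_j$ and $z_j-z_\infty$. The map $t\mapsto\min\{\upsilon_2,\upsilon_1/|t|\}$ is Lipschitz, so $u_j-(1-\Theta)$ also decays geometrically. Hence, $\prod_j(1-u_j)/\Theta$ converges to a positive number, which proves (4.1). ∎

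### 4.2. Global convergence estimates

We first show that the algorithm can reach any non-degenerate minimizer from any state. Then we show that it cannot escape to infinity.

**Proposition 4.7.** Suppose that Assumption 1 holds, and let $\mathcal K\subset\mathbb R\times(0,\infty)$ be compact. Suppose that $(\mu_0,\sigma_0)\in\mathcal K$ and that the initial list has $N$ points, all with $|\xi_k|\le\Xi$. Then
$$P(\mathcal C(\bar x))\ge\exp\big(-C(1+N+\log(1+\Xi))^2\big).$$
If $M<\infty$, then $P(\mathcal C(\bar x))\ge1/C$ for every initial list.

*Proof.* Let $\bar x=0$. For $j<T$, require that $X_j$ be fresh and contained in $[-\eta_j,\eta_j]$, where $\eta_j=\min\{b,2^{-j}\sigma_j\}$. By Lemma 3.2(a) and (3.1)–(3.2), we then have $|z_{j+1}-z_j|\le C2^{-j}$. Consequently, $|z_j|$, $r_j$, and $\mathcal E_j$ are bounded by $C$, and $u_j\ge1/C$. In particular, $|\mu_T|+\sigma_T\le Ce^{-T/C}$, and all new points have $|\xi_k|\le C$.

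Each new point falls in the required interval with conditional probability at least $2^{-j}/C$. The sample $X_j$ is fresh with conditional probability at least $(1-p)^{N+jn_{\max}}$. Thus, all requirements are met with probability at least $e^{-CT(N+T)}$.

Take $T$ to be a large multiple of $1+N+\log(1+\Xi)$. Then Corollary 4.5 applies at iteration $T$ and gives $\mathcal C(0)$ with conditional probability at least $\frac12$. If $M<\infty$, then $N\le M$, and no initial point remains after $M$ fresh samples. Hence, $T$ can be chosen independently of the list. ∎

**Proposition 4.8.** Suppose that Assumption 3 holds and $M<\infty$. Then $P(|\mu_j|+\sigma_j\to\infty)=0$.

*Proof.* We choose $t$ large, then $\epsilon$ small, and then $R$ so large that Lemma 3.3(a) holds with the pair $(1/\epsilon,\epsilon)$ and Lemma 3.3(b) holds with $t$. Start from any configuration. Let $\tau$ be the minimum of an integer $T$ and the first $j$ with $|\mu_j|+\sigma_j<R$. Set $\Sigma=\mathbb E\sum_{j<\tau}\sigma_j$, which is finite.

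By Lemma 3.3(a) and Lemma 2.2,
$$\mathbb E\sum_{j<\tau}(\sigma_{j+1}-\sigma_j)^+\le C_0+C\epsilon\Sigma .$$
Because $\sigma_\tau>0$, it follows that $\mathbb E\sum_{j<\tau}|\sigma_{j+1}-\sigma_j|\le\sigma_0+2C_0+2C\epsilon\Sigma$. Summing Lemma 3.3(b) and using Lemma 2.2 again, we get
$$-|\mu_0|\le-c\Sigma+C_t(\sigma_0+2C_0+2C\epsilon\Sigma)+\upsilon_1\Big(C_0+\frac Ct\Sigma\Big).$$
Choose $t$ with $\upsilon_1C/t\le c/3$ and $\epsilon$ with $2C_tC\epsilon\le c/3$. Then $R$ does not depend on the configuration, and $\Sigma$ is bounded independently of $T$.

Letting $T\to\infty$, we see that, almost surely, either the run enters $\{|\mu|+\sigma<R\}$ or $\sum_j\sigma_j<\infty$. In the second case, the run is bounded, since $|\mu_{j+1}-\mu_j|\le\upsilon_1\sigma_j$. Applying this alternative from every starting time proves the claim. ∎

### 4.3. Proof of Theorem 4.1

The asymptotics (4.1) follow from Proposition 4.6. Thus, it remains to prove that $P(\mathcal C)=1$, where $\mathcal C$ is the union of the events $\mathcal C(\bar x)$ over all local minimizers.

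**Case (i).** We claim that every point of $\mathbb R\times[0,\infty)$ has a neighborhood on which $P(\mathcal C)$ is bounded below by a positive constant, uniformly over initial states and lists. For points with $\sigma>0$, this is Proposition 4.7. Two types of boundary points remain.

*Points $(x,0)$ where $x$ is not a local maximizer.* Here, $x$ is interior to a compact interval $J\subset B$ for some local minimizer. With probability at least $1/C$, the first $M$ samples are fresh and have $r_j=1$. Afterwards, all stored points satisfy $|\xi_k|\le1$, and the state has moved by at most $C\sigma_0$. If the initial state is close to $(x,0)$, Corollary 4.5 gives the claim.

*Points $(\hat x,0)$ where $\hat x$ is a local maximizer.* Choose $\rho,L>0$ such that $-L\le f''\le-1/L$ on $[\hat x-2\rho,\hat x+2\rho]$. Let
$$U=\{|\mu-\hat x|\le\rho,\ \sigma\le\delta\},\qquad\delta\le\rho/(1+\upsilon_1).$$
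Start in $U$. Let $T$ be the exit time from $U$ and $T'$ the first $j$ with $r_j\sigma_j>\rho$. For $j<\min\{T,T'\}$, Lemmas 2.3 and 3.1 give $-u_j\ge\sigma_j^4/C$, with $C$ independent of $\delta$. Therefore,
$$\sigma_{j+1}^{-4}\le\big(1-\tfrac12|u_j|\big)\sigma_j^{-4}\le\sigma_j^{-4}-1/C . \tag{4.3}$$
In particular, $\min\{T,T'\}<\infty$.

With probability at least $1/C$, the first $M$ samples are fresh and have $r_j=1$. On this event, $T'\ge\min\{M,T\}$. Moreover, if $M\le j<T$ and $j\le T'$, then (4.3) shows that every stored point has $\sigma^{(k)}<\sigma_j$, so $X_j$ is fresh. For these $j$, the numbers $\sigma_j^{-4}$ are at least $\delta^{-4}$ and are $1/C$-separated. Hence, the conditional probability that $T'<T$ is at most
$$2n_{\max}\sum_{i\ge0}\exp\Big(-\frac{\rho^2}2\big(\delta^{-4}+i/C\big)^{1/2}\Big)\le\frac12$$
if $\delta$ is small.

Thus, the run leaves $U$ with probability at least $1/C$. It then lies in the compact set
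$$\{|\mu-\hat x|\le2\rho,\ 0\le\sigma\le2\delta\}\setminus\{|\mu-\hat x|<\rho,\ \sigma<\delta\}.$$
All points of this set are of the types already treated, and a finite covering proves the claim.

By compactness, for each $R$ there is $\epsilon_R>0$ such that $P(\mathcal C\mid\mathcal F_j)\ge\epsilon_R$ whenever $|\mu_j|+\sigma_j\le R$. By Lévy's zero–one law [W, Chapter 14], $P(\mathcal C\mid\mathcal F_j)\to\mathbf 1_{\mathcal C}$ almost surely. Therefore, $|\mu_j|+\sigma_j\to\infty$ almost surely outside $\mathcal C$. Proposition 4.8 gives $P(\mathcal C)=1$.

**Case (ii).** Let $0$ be the minimizer, so that Assumption 1 holds with $B=\mathbb R$. By Lemma 2.3(a), $\kappa_j\ge\inf f''>0$, and $\sigma_j$ decreases. Almost surely, there is $A\ge\max\{1,\upsilon_1\}$ with $r_j\le\ell_j=A+4\sqrt{\log(j+1)}$ for all $j$. Fix such a run.

If $|\mu_j|\le\ell_j\sigma_j$, then $|\mu_{j+1}|\le2\ell_j\sigma_j$. Otherwise, $f'$ has the sign of $\mu_j$ on the convex hull of $X_j$. Lemma 2.3(a) then gives $\operatorname{sgn}(\mu_j)g_j\ge-\kappa_j\ell_j\sigma_j$, and so $|\mu_{j+1}|\le|\mu_j|+\ell_j(\sigma_j-\sigma_{j+1})$. Consequently,
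$$|\mu_j|\le|\mu_0|+2\max_{i<j}\ell_i\sigma_i+\sum_{i<j}\ell_i(\sigma_i-\sigma_{i+1}). \tag{4.4}$$

In particular, $|\mu_j|=O(\ell_j)$. By Lemma 3.1 and the polynomial growth of $f''$, we have $1/h_j=O(\ell_j^\beta/\sigma_j)$ for some $\beta$. Hence, $1/\sigma_{j+1}-1/\sigma_j\ge u_j/\sigma_j$ is bounded below by a positive multiple of $\ell_j^{-\beta}$, and $\sigma_j=O(j^{-1/2})$.

Summation by parts now shows that the right-hand side of (4.4) is bounded. Thus, all $\mu_j$ lie in a compact set $J$. Let $a$ and $\delta$ be given by Proposition 4.4 for this set. For large $j_0$, we have $\sigma_{j_0}\le\delta$ and, for all $i\ge0$,
$$r_{j_0+i}\le\ell_{j_0}+4\sqrt{\log(i+1)}\le\frac a{\sigma_{j_0}}+4\sqrt{\log(i+1)} .$$
Proposition 4.4, applied from iteration $j_0$, completes the proof. ∎

### 4.4. Proof of Theorem 4.2

Part (a) follows from Corollary 4.5 with $N=0$ and Proposition 4.6.

For (b), we construct samples that make $\sigma_j$ grow geometrically. We may assume that $\bar x=0<\bar x'$. Let $\hat x$ maximize $f$ on $[0,\bar x']$. Choose $a_0$ with $\max\{f(0),f(\bar x')\}<a_0<f(\hat x)$, and $x''>\bar x'$ with $f(x'')>a_0$. For a small fixed $\epsilon>0$, set $q_*(x)=a_0-\epsilon x^2/2$. Then $f-q_*$ has alternating signs at $0,\hat x,\bar x',x''$. Hence, it has three zeros $y_1<y_2<y_3$.

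Suppose that $\sigma\le\delta$ and $|z|\le K+1$, with $\delta$ small. Require one sample point to lie within $\sigma^5$ of $y_1$, one within $\sigma^5$ of $y_2$, and the others within $\sigma^5$ of $y_3$. For a fresh sample, this has probability at least $e^{-C/\sigma^2}$.

On such a sample, $f-q_*=O(\sigma^5)$. Since the $y_i$ are distinct, the coefficients of $q-q_*$ are also $O(\sigma^5)$. Thus,
$$\kappa=-\epsilon+O(\sigma^5),\qquad w=O(\sigma^5),\qquad\hat R=O(\sigma^5),\qquad r\le C/\sigma .$$
By (3.1), $\mathcal E\le C\sigma$. By (3.2), $-u\ge1/C$ and $|z_+-z|\le C\sigma^4$.

We impose this requirement until $\sigma_j>\delta$. Then $\sigma_j$ grows geometrically, so all samples are automatically fresh. The total change in $z_j$ is at most $C\delta^4\le1$, which keeps $|z_j|\le K+1$. All requirements hold with probability at least $e^{-C/\sigma_0^2}$, because $\sum_j\sigma_j^{-2}\le C\sigma_0^{-2}$ along such runs.

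At the end, the state lies in the compact set $\{\delta\le\sigma\le2\delta,\ |\mu|\le(K+1)\sigma\}$. The list has $O(\log(1/\sigma_0))$ points, all with $|\xi_k|\le C/\sigma_0$. By Proposition 4.7, $\mathcal C(\bar x')$ has conditional probability at least $e^{-C\log^2(1/\sigma_0)}$. This proves (b). ∎

### 4.5. Proof of Theorem 4.3

Let $\bar x=0$. Set
$$\beta=\frac s{n_{\min}-1}<\alpha,\qquad\delta_j=\delta\,\Theta_K^j,\qquad\ell_j=\log\frac1\delta+4\sqrt{\log(j+1)} .$$
By Lemma 2.1 with $\nu=n_{\min}$, we have $r_j\le\ell_j$ and $D_j>\sigma_j\delta_j^\beta$ for all $j$, except on an event of probability at most
$$4n_{\max}e^{-\frac14\log^2(1/\delta)}+C\sum_j(j+1)^{n_{\min}}\delta_j^s\le C\delta^s .$$

Outside this event, we show by induction that $|z_j|\le3K/4$ and $\sigma_j\le\delta_j$. Suppose that these bounds hold up to $j$. For small $\delta$, Lemma 3.2(b) gives, for $i\le j$,
$$\varepsilon_i\le C(K+\ell_i)^6\delta_i^{\alpha-\beta}.$$
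The sum of the right-hand side over all $i\ge0$ tends to $0$ with $\delta$. Thus, for small $\delta$, we have $\kappa_j>\mathcal E_j$ and $|z_j-w_j/\sigma_j|\le K$. By (3.2), $u_j\ge\min\{\upsilon_2,\upsilon_1/K\}=1-\Theta_K$, and $|z_{j+1}-z_0|\le C\sum_{i\le j}\varepsilon_i\le K/4$. This closes the induction. ∎

## 5. Degenerate critical points

We now show that the non-degeneracy of critical points cannot be dropped from Theorem 4.1.

**Proposition 5.1.** Let $M\le\infty$, $\beta>2$, and $\mu_0>0$. Suppose that $f(x)=x^\beta$ on $[0,2\mu_0]$. If $z_0=\mu_0/\sigma_0$ is large, then, with probability at least $1-4n_{\max}\exp(-z_0^{2/5}/4)$, the sequence $j^{1/(\beta-2)}\mu_j$ converges to a positive number.

*Proof.* We work on the event that $r_j\le z_0^{1/5}+4\sqrt{\log(j+1)}$ for all $j$, which has the stated probability by Lemma 2.1(a). We show by induction that $0<\mu_j\le\mu_0$ and $z_j\ge z_0+(\beta-2)\upsilon_1j/2$.

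For large $z_0$, these bounds give $r_j\le2z_j^{1/5}$. Dropping the index, Lemmas 2.3 and 3.1 yield
$$\kappa=\beta(\beta-1)\mu^{\beta-2}\big(1+O(z^{-4/5})\big),\qquad g=\beta\mu^{\beta-1}\big(1+O(z^{-4/5})\big),\qquad\mathcal E=O(\mu^{\beta-2}z^{4/5}).$$
Thus, the first term attains the maximum in (1.3). It follows that $\mu_+=(1-\upsilon_1/z)\mu$ and $u=(\beta-1)\upsilon_1z^{-1}(1+O(z^{-4/5}))$. Hence,
$$z_+=\frac{z-\upsilon_1}{1-u}=z+(\beta-2)\upsilon_1+O(z^{-4/5}),$$
which closes the induction.

Summing, we get $z_j=(\beta-2)\upsilon_1j+O(j^{1/5})$. Therefore,
$$\frac{\mu_{j+1}}{\mu_j}=1-\frac1{(\beta-2)j}+O(j^{-9/5}),$$
and the result follows. ∎

For $f(x)=x^8$, these runs converge only at the rate $j^{-1/6}$. If $f(x)=x^3$ on a neighborhood of $[0,2\mu_0]$, they converge to an inflection point.

## 6. Conclusions and future work

Under Assumption 3 and with finite storage, the algorithm of [GG] converges almost surely to a local minimizer from every initial condition. For $C^3$ functions, the convergence is geometric, with the asymptotics (4.1). By Proposition 4.7, every local minimizer is the limit with positive probability. Thus, a single run cannot guarantee a global minimizer when non-global ones exist. Independent runs from a common initial condition find one almost surely.

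We have not proved Theorem 4.1(i) for $M=\infty$. The obstacle is that the probability of a fresh sample is then no longer bounded below. It would also be interesting to find the optimal constant in the exponent in Theorem 4.2, and to treat sparse sampling and higher dimensions, where Lemma 2.3(a) has no direct analogue.
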